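# Bounding the exact penalty parameter of linear bilevel multiobjective programming with a totally unimodular lower level via basis counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Lv and Wan showed that the duality gap of the lower level is an exact penalty for the linear bilevel multiobjective programming problem once the penalty parameter is large enough. This paper determines how large the parameter must be when the lower level has totally unimodular, two-sided constraints. The lower level objectives have integer coefficients bounded by $U$, and the upper level objectives are normalized. For every fixed constraint matrix, the worst case over objectives and right-hand sides is $(U\sqrt r)^r\tau$, up to a factor $2^{O(r)}$. Here $r+1$ is the smaller of the number of lower level objectives and the lower level dimension, and $\tau$ counts bases. For a network, $\tau$ is the largest number of spanning forests in a subgraph with at most $r$ independent cycles. For $U\ge2$ the same formula holds for Benson's penalty. For box constraints and fixed $U$, the parameter is determined up to a factor $2^{o(r)}$.

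**Keywords:** linear bilevel multiobjective programming; exact penalty parameter; total unimodularity; spanning trees; ill-conditioned integer matrices

## 1 Introduction

A standard way to solve a bilevel program is to replace the optimality of the lower level by a penalty term. Anandalingam and White [2] use the duality gap for this purpose in linear problems with one objective at each level. Bonnel and Morgan [3] and Ankhili and Mansouri [4] give penalty methods for a vector lower level. Lv and Wan [1] treat the linear bilevel multiobjective programming (LBMP) problem, in which both levels have several objectives. They make the lower level weights into variables, subtract $K$ times the duality gap from every upper level objective, and show that some finite $K$ is exact. They give no estimate of this value, and their algorithms search for it by doubling.

Work on the size of such constants mainly concerns a scalar lower level. Kleinert *et al.* [6] show that verifying a big-$M$ constant is hard, and Buchheim [7] gives valid constants of polynomial encoding length. Penalty parameters of polynomial encoding length for coupling constraints are studied in [8, 9]. General upper bounds follow from Hoffman's error bound [10] and from circuit imbalance measures [11]. These bounds are at their best for totally unimodular constraints. With one integral lower level objective and the normalization used below, every $K>1$ is then exact.

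We ask how much of this favorable behavior survives when the lower level has $l\ge2$ objectives. Fix a totally unimodular system of equations and two-sided inequalities whose equations leave $d\ge2$ degrees of freedom, and put $r=\min\{l,d\}-1$. Let $\kappa$ be the threshold for exactness over all right-hand sides, all integer lower level objectives with coefficients in $[-U,U]$, and all upper level objectives of $\ell_1$-norm at most one in the lower level variables. Our main result is

$$
\bigl(2^{-12}U\sqrt r\bigr)^r\,\tau\ \le\ \kappa\ \le\ \bigl(2U\sqrt r\bigr)^r\,\tau , \tag{1}
$$

where $\tau$ is the count of bases in Definition 2.2. Both inequalities hold for each individual constraint matrix. For a network with two objectives, $\kappa$ is thus within a constant factor of $U$ times the length of the longest cycle. Over all totally unimodular matrices with $m\ge l$ columns, the largest value is $\Theta(Um/\sqrt l)^{l-1}$.

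The closest earlier lower bounds concern ill-conditioned matrices, a subject studied by Graham and Sloane [12]. Building on Håstad [13], Alon and Vũ [14] construct $0,1$ matrices of order $s$ whose inverses have an entry of size $s^{s/2}2^{-\Theta(s)}$. Combined with Lemma 3.2 below, their matrices give a bound of the form (1) without the factors $U^r$ and $\tau$. We extend their result to matrices with a separate bound on each column. We also construct $0,\pm1$ matrices whose inverses have an entry of size $s^{s/2}2^{-o(s)}$, which is impossible with entries $0,1$. This shows that our upper bound for box constraints has the correct exponential constant.

The lower bound in (1) has three steps. An ill-conditioned objective matrix on a cube forces a large penalty. Such a matrix exists with any prescribed column bounds. Finally, the sparsification theorem of Batson, Spielman and Srivastava [15] selects coordinates in which the available column bounds have product close to $\tau$.

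Section 2 gives the model and the penalized problem. Section 3 proves the bounds. Section 4 applies them to networks and to the original algorithm of [1], and gives two examples. Section 5 concludes.

## 2 The bilevel problem and the penalized problem

Let $X\subset\mathbb R^n$ be a polytope. We consider the optimistic LBMP problem

$$
\begin{aligned}
&\max_{x\in X,\ y}\ Cx+C'y\\
&\ \text{s.t. } y \text{ solves } \max\{Dy: y\in\mathcal Y(x)\},
\end{aligned}\tag{2}
$$

where $C\in\mathbb R^{q\times n}$, $C'\in\mathbb R^{q\times m}$, $D\in\mathbb R^{l\times m}$, and

$$
\mathcal Y(x)=\{y\in\mathbb R^m: Ey=b^0(x),\ b^-(x)\le Ay\le b^+(x)\}.
$$

The maps $b^0,b^-,b^+$ are affine, with arbitrary real coefficients, and $\mathcal Y(x)$ is nonempty for some $x\in X$. The matrix $E$ may have no rows. Sign constraints are included among the bounds. We make two assumptions.

(A1) The matrix $\binom EA$ is totally unimodular, and $A$ contains the rows of the identity matrix.

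(A2) The entries of $D$ are integers in $[-U,U]$, where $U$ is a positive integer. Every row of $C'$ has $\ell_1$-norm at most $1$.

The condition on $C'$ only fixes the unit in which the penalty parameter is measured.

Let $\mathbf 1$ be the all-ones vector. We use two sets of weights,

$$
\Omega=\{\lambda\ge0:\mathbf 1^\top\lambda=1\},\qquad \Omega'=\{\lambda:\lambda\ge\mathbf 1\}.
$$

For $\Lambda\in\{\Omega,\Omega'\}$, let $S_\Lambda(x)$ be the set of points that maximize $\lambda^\top Dy$ on $\mathcal Y(x)$ for some $\lambda\in\Lambda$. The constraint in (2) is read as $y\in S_\Lambda(x)$.

**Remark 2.1** The set $S_\Omega(x)$ is the weakly efficient set of the lower level, and $S_{\Omega'}(x)$ is its efficient set [17]. The method of [1] uses $\Omega$, so it concerns weakly efficient responses.

Write the lower level constraints as $A_1x+A_2y\le b$. Following [1], the penalized problem $P(K)$ is

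$$
\begin{aligned}
&\max\ Cx+C'y-K\pi\mathbf 1,\qquad \pi=w^\top(b-A_1x)-\lambda^\top Dy,\\
&\ \text{s.t. } x\in X,\quad y\in\mathcal Y(x),\quad \lambda\in\Lambda,\quad w\ge0,\quad A_2^\top w=D^\top\lambda .
\end{aligned}\tag{3}
$$

By linear programming duality, the least value of $\pi$ for given $(x,y)$ is

$$
g(x,y)=\min_{\lambda\in\Lambda}\ \max_{y'\in\mathcal Y(x)}\lambda^\top D(y'-y).
$$

This function is a minimum of finitely many affine functions. It is nonnegative and vanishes exactly when $y\in S_\Lambda(x)$. For $\Lambda=\Omega'$ it is Benson's measure [5], namely $\max\{\mathbf 1^\top D(y'-y):y'\in\mathcal Y(x),\ Dy'\ge Dy\}$.

**Definition 2.1** A parameter $K>0$ is *exact* if every Pareto optimal solution of $P(K)$ has $\pi=0$. For fixed $E,A,l,U$ and $\Lambda=\Omega$, let $\kappa$ be the infimum of the parameters that are exact for all problems (2) satisfying (A2). Define $\kappa'$ in the same way for $\Lambda=\Omega'$.

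Put

$$
V=\ker E,\qquad d=\dim V,\qquad s=\min\{l,d\},\qquad r=s-1 .
$$

We assume $d\ge1$, since otherwise the lower level has no choice to make.

**Definition 2.2** A *flat* is a subspace $L=\{h\in V:A_Ih=0\}$, where $I$ is a set of rows of $A$. A *basis* of $L$ is a set $B$ of coordinates such that $h\mapsto h_B$ is a bijection from $L$ to $\mathbb R^B$. Let $\tau(L)$ be the number of bases of $L$, with $\tau(\{0\})=1$, and let

$$
\tau=\max\{\tau(L): L\text{ is a flat and }\dim L\le r\}.
$$

The following consequences of (A1) are standard [18].

**Proposition 2.1**

(i) *If $B$ is a basis of a flat $L$, then the matrix $Y$ with $h=Yh_B$ for all $h\in L$ is totally unimodular. Its maximal minors are $\pm1$ at the bases of $L$ and zero elsewhere.*

(ii) *Every $h\in V$ is a nonnegative combination of vectors $h^\nu\in V\cap\{0,\pm1\}^m$ such that each nonzero entry of $Ah^\nu$ has the same sign as the corresponding entry of $Ah$.*

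*Proof* (i) The flat is the kernel of a totally unimodular matrix of full row rank. Solving for the coordinates outside $B$ is a sequence of pivots, and pivots preserve total unimodularity.

(ii) The vectors of $V$ satisfying the sign condition form a pointed cone that contains $h$. This cone is defined by a totally unimodular system. By Cramer's rule, its extreme rays are generated by $0,\pm1$ vectors. □

## 3 Main results

Assumptions (A1) and (A2) hold throughout. We begin with an error bound, from which the upper estimate follows.

**Lemma 3.1** *Let $\Delta=s^{s/2}U^r\tau$ and $\Lambda\in\{\Omega,\Omega'\}$. For every $y\in\mathcal Y(x)$ there is $y'\in S_\Lambda(x)$ with $\|y'-y\|_\infty\le\Delta\,g(x,y)$.*

*Proof* We may assume $g(x,y)>0$. Let $a_i$ run over the rows of $A$ and $-A$, and let $\sigma_i\ge0$ be the corresponding slacks at $y$. Then $\mathcal Y(x)-y=\{h\in V:a_ih\le\sigma_i\text{ for all }i\}$. Duality in $V$ gives

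$$
g(x,y)=\min\Bigl\{\sigma^\top u:\ u\ge0,\ \lambda\in\Lambda,\ \lambda^\top D=\sum_iu_ia_i\text{ on }V\Bigr\}. \tag{4}
$$

We first find an optimal $\lambda$ and a positive integer $\delta\le\Delta$ such that $\delta\lambda$ is integral.

Let $\Lambda=\Omega$. Then (4) is a linear program in standard form with $d+1$ equations. Its columns are $(D_j|_V,1)$ and $(-a_i|_V,0)$. Take a basic optimal solution, and let $J\neq\emptyset$ be the support of $\lambda$. The functionals $a_i|_V$ span the dual of $V$. Hence the columns in the support can be completed to $d+1$ independent columns by adding columns of the second kind. Let $I$ index all the chosen columns of the second kind.

The flat $L=\{h\in V:a_ih=0,\ i\in I\}$ has dimension $k=d-|I|=|J|-1$. Since $g(x,y)>0$, the set $I$ is nonempty, so $k\le r$. Let $Y$ be a matrix for $L$ as in Proposition 2.1(i), and put $W=(\mathbf 1,\ D_JY)$.

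The square matrix $W$ is nonsingular. Indeed, if $\beta^\top W=0$, then $\mathbf 1^\top\beta=0$ and $\beta^\top D_J$ vanishes on $L$. On $V$, the latter is therefore a combination of the $a_i$ with $i\in I$, and independence of the columns gives $\beta=0$.

Since $\lambda_J^\top W=(1,0,\dots,0)$, the vector $\delta\lambda$ is integral for $\delta=|\det W|$. The Cauchy–Binet formula and Hadamard's inequality give

$$
\delta\le\sum_{B\text{ basis of }L}\bigl|\det(\mathbf 1,D_{J,B})\bigr|\le(k+1)^{(k+1)/2}U^k\,\tau(L)\le\Delta .
$$

For $\Lambda=\Omega'$, substitute $\lambda=\mathbf 1+\mu$ with $\mu\ge0$. Now (4) has $d$ equations. The same argument, with $J$ the support of $\mu$, gives a flat of dimension $k=|J|<d$ for which $W=D_JY$ is nonsingular and $\mu_J^\top W=-\mathbf 1^\top DY$. If $k=l$, then $\lambda^\top W=0$ would force $\lambda=0$. Thus $k\le r$, and $\delta=|\det W|\le\Delta$ works. An empty determinant is taken to be $1$.

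In both cases $c=\delta D^\top\lambda$ is integral. Let $y''$ maximize $c^\top y$ on $\mathcal Y(x)$, and write $y''-y=\sum_\nu\alpha_\nu h^\nu$ as in Proposition 2.1(ii). Put

$$
y'=y+\sum_{\nu:\ c^\top h^\nu>0}\alpha_\nu h^\nu .
$$

Each entry of $Ay'$ lies between the corresponding entries of $Ay$ and $Ay''$, so $y'\in\mathcal Y(x)$. Also $c^\top y'\ge c^\top y''$, so $y'\in S_\Lambda(x)$. Every retained term has $c^\top h^\nu\ge1=\|h^\nu\|_\infty$. Therefore $\|y'-y\|_\infty\le c^\top(y'-y)=\delta g(x,y)$. □

**Theorem 3.1** *For either set of weights, every $K>s^{s/2}U^r\tau$ is exact. For such $K$, the Pareto optimal solutions of $P(K)$ project onto exactly the Pareto optimal solutions of (2).*

*Proof* Take a feasible point of $P(K)$ with $\pi>0$. Choose $y'$ by Lemma 3.1, together with multipliers that make its gap zero. By (A2),

$$
Cx+C'y'\ge Cx+C'y-\Delta\pi\mathbf 1>Cx+C'y-K\pi\mathbf 1 .
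$$

So every point with positive gap is dominated by a point with zero gap. The points with zero gap project onto the feasible set of (2), with the same objective values. Both assertions follow. □

For $l=1$ the bound equals $1$. From now on let $r\ge1$.

We turn to lower bounds. For a nonsingular matrix $M$, let $\chi(M)$ be the largest absolute value of an entry of $M^{-1}$.

**Lemma 3.2** *Let $B$ be a basis of a flat $L'$ of dimension $s$. Let $D^0$ be an integer $s\times m$ matrix with entries in $[-U_0,U_0]$. Suppose that $D^0y=My_B$ on $L'$, where $M$ is nonsingular, and put $\chi=\chi(M)$. Let either $\Lambda=\Omega$ and $U\ge U_0$, or $\Lambda=\Omega'$ and $U\ge2U_0$. Then there is a problem (2) with integral right-hand sides such that:*

(i) *$g\le1/\chi$ on the whole constraint region;*

(ii) *for $0<K<\chi/s$, problem $P(K)$ has Pareto optimal solutions, and none of them is feasible for (2).*

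*Proof* Choose the right-hand sides so that, for all $x$,

$$
\mathcal Y(x)=\{y\in L':0\le y_B\le\mathbf 1\}.
$$

To do so, take $b^0=0$, give both bounds the value zero on the rows defining $L'$, bound $y_B$ as shown, and make the other bounds redundant. We identify this set with the unit cube through $t=y_B$.

Let $\mu^\top$ be a row of $M^{-1}$, say row $j$, that contains an entry of absolute value $\chi$. After permuting the rows of $D^0$ and changing their signs, we may assume $\mu\ge0$ and $\mu_1=\chi$. We have $\mu^\top Mt=t_j$.

If $\Lambda=\Omega$, take the objectives $D^0$ and the weights $\lambda=\mu/\|\mu\|_1$. If $l>s$, repeat a row and give the copies weight zero.

If $\Lambda=\Omega'$, take the objectives

$$
D^0_1-D^0_2,\quad\dots,\quad D^0_{s-1}-D^0_s,\quad D^0_s,
$$

with the weights $\lambda_i=(\mu_1+\dots+\mu_i)/\chi\ge1$. If $l>s$, add zero rows with weight one.

In both cases $\lambda^\top Dy=\theta t_j$ on the cube, with $0<\theta\le1/\chi$. This proves (i).

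The first $s$ objectives are linearly independent functions of $t$, so some direction $\eta$ increases all of them. Define a vertex $v$ of the cube by $v_i=0$ if $\eta_i\ge0$ and $v_i=1$ otherwise. A small step from $v$ along $\eta$ stays in the cube and increases $\lambda^\top Dy$ for every $\lambda\in\Lambda$. Hence $v\notin S_\Lambda(x)$.

Let every upper level objective be

$$
F(y)=\frac1s\sum_{i\in B}(2v_i-1)y_i .
$$

The set $S_\Lambda(x)$ is a union of faces of the cube that do not contain $v$. On each such face some coordinate is fixed at $1-v_i$. Thus $F\le F(v)-1/s$ on $S_\Lambda(x)$.

The continuous function $F-Kg$ attains its maximum, and for $K<\chi/s$ this maximum is at least $F(v)-K/\chi>F(v)-1/s$. This proves (ii). □

**Remark 3.1** These problems exist for every $n$ and $q$, and their lower level does not depend on $x$. An integral translation of $y$ makes $y\ge0$, as required in the model of [1].

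Next we construct ill-conditioned matrices with a separate bound on each column. As in [13, 14], the construction rests on the triangular structure of the Sylvester–Hadamard matrix.

**Lemma 3.3** *Let $T_0=1$ and $T_1,\dots,T_r\ge1$. There is an integer matrix $M=(M_{ij})_{0\le i,j\le r}$ with determinant $\pm1$ such that $|M_{ij}|\le T_j$ and*

$$
\chi(M)\ge\bigl(\sqrt r/16\bigr)^r\,T_1\cdots T_r .
$$

*Proof* Round each $T_j$ down to a power of two, which costs a factor at most $2^r$ in the product. Order the rounded numbers increasingly, so that $T_i$ divides $T_j$ for $i\le j$. Put $T=\operatorname{diag}(T_0,\dots,T_r)$.

Identify each index with the set of positions of the ones in its binary expansion, and write $|i|$ for the size of this set. Let $Z_{ij}=1$ if $i\subseteq j$, and $Z_{ij}=0$ otherwise. The matrix $Z$ is upper triangular with unit diagonal. By inclusion–exclusion, $(Z^{-1})_{0j}=(-1)^{|j|}$.

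Let $P_{0j}=1$, and for $i\ge1$ let $P_{ij}\in\{0,1\}$ be the parity of $|i\cap j|$. The binomial theorem gives

$$
P_{ij}=\sum_{\emptyset\ne k\subseteq i\cap j}(-2)^{|k|-1}\qquad(i\ge1).
$$

Hence $P=RZ$, where $R$ is an integer lower triangular matrix with $R_{00}=1$ and $|R_{ii}|=2^{|i|-1}$ for $i\ge1$.

By divisibility, $G=T^{-1}ZT$ is an integer matrix, and its determinant is $1$. Let $c_i$ be the rows of $G$ and $z_i$ the rows of $PT$. The $j$th entries of all these rows lie in $[0,T_j]$. Since $PT=RTG$,

$$
z_i=\sum_{k\le i}R_{ik}T_k\,c_k . \tag{5}
$$

For $\varepsilon\in\{0,1\}^r$, let $M(\varepsilon)$ have the rows

$$
c_0,\quad c_1-\varepsilon_1z_0,\quad\dots,\quad c_r-\varepsilon_rz_{r-1}.
$$

Its entries satisfy the column bounds, and by (5) its determinant is $1$.

The entry $f(\varepsilon)=(M(\varepsilon)^{-1})_{00}$ is therefore the determinant obtained by replacing the row $c_0$ with $e_0=(1,0,\dots,0)$. It is affine in each $\varepsilon_i$. The coefficient of $\varepsilon_1\cdots\varepsilon_r$ is $\pm\det(e_0,z_0,\dots,z_{r-1})$.

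To evaluate this determinant, expand its rows in terms of $c_0,\dots,c_r$. The coefficient of $c_r$ in $e_0$ is $(G^{-1})_{0r}=\pm T_r$. By (5), the absolute value of the determinant is

$$
T_r\prod_{i=0}^{r-1}|R_{ii}|T_i\ \ge\ 2^{\sigma-r}\,T_1\cdots T_r,\qquad \sigma=\sum_{i=0}^{r-1}|i| .
$$

The binary digit of value $2^k$ equals one in at least $(r-2^k)/2$ of the numbers $0,\dots,r-1$. Summing over $0\le k<\lceil\log_2r\rceil$ gives $\sigma\ge\frac r2\log_2r-r$.

The coefficient of $\varepsilon_1\cdots\varepsilon_r$ is an alternating sum of the $2^r$ values of $f$. So some $\varepsilon$ has $|f(\varepsilon)|\ge2^{-3r}r^{r/2}T_1\cdots T_r$. Allowing for the initial rounding proves the lemma. □

To use Lemma 3.3 we need large column bounds, although the entries of $D$ are small. We use the following form of the sparsification theorem [15, Theorem 3.1]:

> If $\phi_j$ are finitely many linear functionals on a real space of dimension $s$, then there are weights $\omega_j\ge0$, at most $4s$ of them nonzero, such that $\frac19\sum_j\phi_j^2\le\sum_j\omega_j\phi_j^2\le\sum_j\phi_j^2$.

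The passage below from a quadratic inequality to an $\ell_1$ inequality is analogous to the passage from spectrally thin trees to thin trees [16].

**Lemma 3.4** *There are a flat $L'$ of dimension $s$, a basis $B$ of $L'$, and numbers $\omega_j\ge1$ for $j\in B$, at least one of which equals $1$, such that:*

(i) *$\prod_{j\in B}\omega_j\ge2^{-7r}\tau$;*

(ii) *for every positive integer $U_0$ and every $\beta\in\mathbb Z^B$ with $|\beta_j|\le U_0\omega_j$, there is $c\in\mathbb Z^m$ with $\|c\|_\infty\le U_0$ and $c^\top y=\beta^\top y_B$ on $L'$.*

*Proof* Choose a flat $L$ of dimension $k\le r$ with $\tau(L)=\tau$. Deleting its defining rows of $A$ one at a time, we reach a flat $L'\supset L$ of dimension $s$. Let $B_0$ be a basis of $L'$.

Apply the sparsification theorem on $L'$ to the coordinates $y_j$ with $j\notin B_0$, and put $\omega_j=1$ for $j\in B_0$. At most $5s$ weights are nonzero, and

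$$
\tfrac19\|y\|_2^2\le\sum_{j=1}^m\omega_jy_j^2\le\|y\|_2^2\qquad(y\in L'). \tag{6}
$$

Let $Y$ be a matrix for $L$ as in Proposition 2.1(i). The left inequality in (6) and the Cauchy–Binet formula give

$$
\sum_{B_1\text{ basis of }L}\ \prod_{j\in B_1}\omega_j=\det\bigl(Y^\top\operatorname{diag}(\omega)Y\bigr)\ge9^{-k}\det(Y^\top Y)=9^{-k}\tau .
$$

The number of nonzero terms is at most $\binom{5s}{r}\le5^r(r+1)^r/r!\le(5\mathrm e)^r$. Since $45\mathrm e<2^7$, some basis $B_1$ of $L$ has weight product at least $2^{-7r}\tau$.

Remove from $B_1$ the indices of weight less than one. This does not decrease the product. The remaining coordinates are linearly independent on $L$, and hence on $L'$. Complete them to a basis $B$ of $L'$ with indices from $B_0$. At least one index is added, because $k<s$. This proves (i) and the assertions about the weights.

For (ii), decompose $y\in L'$ as in Proposition 2.1(ii). By the sign condition, each $h^\nu$ lies in $L'$, and its nonzero entries have the same signs as those of $y$. For a $0,\pm1$ vector, the right inequality in (6) reads $\sum_j\omega_j|h^\nu_j|\le\|h^\nu\|_1$. No cancellation occurs when these vectors are combined, so

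$$
\sum_{j\in B}\omega_j|y_j|\le\|y\|_1\qquad(y\in L').
$$

Thus $|\beta^\top y_B|\le U_0\|y\|_1$ on $L'$. Let $Y'$ be the matrix of Proposition 2.1(i) for $L'$ and $B$. By the Hahn–Banach theorem, the polytope

$$
\{c\in\mathbb R^m:\ Y'^\top c=\beta,\ \|c\|_\infty\le U_0\}
$$

is nonempty. Its vertices are integral, because $Y'$ is totally unimodular. □

We can now prove the main theorem.

**Theorem 3.2** *Let $E,A$ satisfy (A1), and let $r=\min\{l,d\}-1\ge1$. Then*

$$
\bigl(2^{-12}U\sqrt r\bigr)^r\tau\le\kappa\le\bigl(2U\sqrt r\bigr)^r\tau\qquad(U\ge1),
$$

$$
\bigl(2^{-14}U\sqrt r\bigr)^r\tau\le\kappa'\le\bigl(2U\sqrt r\bigr)^r\tau\qquad(U\ge2).
$$

*In each case there is a single problem (2) for which, whenever $K>0$ is below the lower bound, no Pareto optimal solution of $P(K)$ is feasible for (2).*

*Proof* Since $s\le2^r$ and $s\le2r$, we have $s^{s/2}=s^{1/2}s^{r/2}\le(2\sqrt r)^r$. The upper bounds follow from Theorem 3.1.

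Take $L'$, $B$ and $\omega$ from Lemma 3.4, and number the elements of $B$ as $0,\dots,r$ so that $\omega_0=1$. Put $U_0=U$ if $\Lambda=\Omega$, and $U_0=\lfloor U/2\rfloor\ge U/4$ if $\Lambda=\Omega'$. Lemma 3.3, with $T_0=1$ and $T_j=U_0\omega_j$ for $j\ge1$, gives a matrix $M$ with

$$
\chi(M)\ge\bigl(2^{-11}U_0\sqrt r\bigr)^r\tau .
$$

Apply Lemma 3.4(ii) to each row of $M$. This yields an integer matrix $D^0$ with entries in $[-U_0,U_0]$ and $D^0y=My_B$ on $L'$. Lemma 3.2 and the inequality $s\le2^r$ complete the proof. □

For box constraints the constant in Theorem 3.1 is itself sharp. To show this we perturb Paley's matrix of quadratic characters [19] by a cyclic shift. The Gauss sum identity involved is the one behind Aurifeuillian factorizations [20].

**Lemma 3.5** *Let $p\ge5$ be prime and $k=\lceil\log_2(pU)\rceil$. There is a nonsingular integer matrix $M$ of order $p+k+1$, with entries in $[-U,U]$, such that*

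$$
\chi(M)\ge2^{k-1}\bigl(U\sqrt p-1\bigr)^{p-1}.
$$

*Proof* Let $\Gamma$ be the cyclic shift matrix of order $p$. Using the Legendre symbol, put

$$
Q=\sum_{a=1}^{p-1}\Bigl(\frac ap\Bigr)\Gamma^a,\qquad H=UQ-\Gamma .
$$

The entries of $H$ lie in $[-U,U]$, since the coefficient of $\Gamma$ is $U-1$. The classical identities for $Q$ are $Q\mathbf 1=0$ and $Q^2=\pm(pI-\mathbf 1\mathbf 1^\top)$.

It follows that $H\mathbf 1=-\mathbf 1$. On each of the other Fourier vectors, the eigenvalue of $Q$ has modulus $\sqrt p$ and that of $\Gamma$ has modulus $1$. Hence

$$
N:=|\det H|\ge(U\sqrt p-1)^{p-1}>1 .
$$

Let $\mathcal R=\mathbb Z[\Gamma]$ be the ring of integer circulant matrices. The quotient $\mathcal R/H\mathcal R$ has $N$ elements. In this quotient $\mathbf 1\mathbf 1^\top=-H\mathbf 1\mathbf 1^\top$ vanishes and $\Gamma=UQ$, so $\Gamma^2=\pm pU^2I$. Since $\Gamma=(\Gamma^2)^{(p+1)/2}$, the quotient is generated additively by $I$.

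Thus $I$ has additive order $N$ in the quotient. In other words, $N$ is the least common denominator of the entries of $H^{-1}$. All these entries occur in the first row, because $H^{-1}$ is circulant. So some $u\in\mathbb Z^p$ satisfies $(H^{-1}u)_1\equiv1/N\pmod1$.

Let $z\in[0,1)^p$ be the vector of fractional parts of $H^{-1}u$. Then $z_1=1/N$, and $Hz$ is an integer vector whose entries have absolute value less than $pU\le2^k$. Binary expansion gives

$$
Hz=\sum_{j=1}^k2^{j-1}u^j,\qquad u^j\in\{0,\pm1\}^p .
$$

Let $M$ be the matrix of the following $p+k+1$ linear forms in $\xi\in\mathbb R^p$ and $t_0,\dots,t_k$:

$$
H\xi-\sum_{j=1}^kt_ju^j;\qquad t_j-\sum_{i<j}t_i\quad(1\le j\le k);\qquad \xi_1 .
$$

The common kernel of the first $p+k$ forms is spanned by $\zeta=(z;\,1,1,2,\dots,2^{k-1})$. The last form equals $1/N$ at $\zeta$. Therefore $M$ is nonsingular, and the last column of $M^{-1}$ is $N\zeta$. □

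**Theorem 3.3** *Suppose that the lower level has only box constraints, so that $E$ has no rows and $A=I$. For fixed $U$, as $s=\min\{l,m\}\to\infty$,*

$$
\kappa=(U\sqrt s)^s\exp\bigl(O(s^{0.53})\bigr).
$$

*Proof* The flats are coordinate subspaces, so $\tau=1$. Theorem 3.1 gives $\kappa\le(U\sqrt s)^s$.

Baker, Harman and Pintz [21] prove that $[a-a^{0.525},a]$ contains a prime for all large $a$. Choose such a prime $p$ for $a=s-\lceil\log_2(sU)\rceil-1$. Extend the matrix of Lemma 3.5 to order $s$ by an identity block, and apply Lemma 3.2 on the first $s$ coordinates. This gives

$$
\kappa\ge\frac1s\bigl(U\sqrt p-1\bigr)^{p-1}\ge(U\sqrt s)^s\exp\bigl(-O(s^{0.525}\log s)\bigr).\qquad\square
$$

## 4 Applications and examples

We first evaluate $\tau$ for network flows. Here $E$ is the node–arc incidence matrix of a digraph, loops are allowed, and $A=I$. Cycles and forests are taken without regard to orientation. A spanning forest consists of one spanning tree in each component.

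**Corollary 4.1** *Let $r\ge1$. All constants implied by $\Theta$ below are absolute.*

(i) *For a network, $\tau$ is the largest number of spanning forests in a subgraph with at most $r$ independent cycles. In particular, if $l=2$ and the longest cycle has length $\ell$, then $\kappa=\Theta(U\ell)$.*

(ii) *For the complete transportation network with $a$ sources and $a'\ge a$ sinks, $\kappa^{1/r}=\Theta\bigl(U(a+r)/\sqrt r\bigr)$.*

(iii) *For $2\le l\le m$, the largest value of $\kappa$ over all systems (A1) with $m$ variables lies between*

$$
\bigl(2^{-13}Um/\sqrt{l-1}\bigr)^{l-1}\quad\text{and}\quad\bigl(6Um/\sqrt{l-1}\bigr)^{l-1}.
$$

*The lower bound already holds for a network.*

*Proof* In each case we estimate $\tau$ and apply Theorem 3.2.

(i) The flats are the cycle spaces of subgraphs. The bases of such a flat are the complements, within the subgraph, of its spanning forests.

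(ii) Repeatedly deleting nodes of degree at most one does not change the number of spanning forests of a subgraph. If $m'$ arcs remain, then at most $a+m'/2$ nodes remain. As there are at most $r$ independent cycles, $m'\le2(a+r)$. Hence

$$
\tau\le\binom{2(a+r)}r\le\bigl(2\mathrm e(1+a/r)\bigr)^r .
$$

If $a\ge2r$, the network contains $r$ node-disjoint cycles of length $2\lfloor a/r\rfloor\ge1+a/r$. If $a<2r$, we use $\tau\ge1$. In both cases $\tau\ge\bigl((1+a/r)/3\bigr)^r$.

(iii) We always have $\tau\le\max_{k\le r}\binom mk\le(\mathrm em/r)^r$. The function $(6Um/\sqrt r)^r$ increases for $1\le r\le m$, which gives the upper bound. For the lower bound take $l$ node-disjoint cycles with $m$ arcs in total, where $r=l-1$ of the cycles have length $\lfloor(m-1)/r\rfloor\ge m/(2r)$. □

The original algorithm of [1] finds a Pareto optimal solution of $P(K)$ with $\Lambda=\Omega$. It stops if the gap is at most a tolerance $\epsilon$, and otherwise doubles $K$.

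**Corollary 4.2** *Let $r\ge1$ and $\underline K=(2^{-12}U\sqrt r)^r\tau$.*

(i) *With $\epsilon=0$ and initial parameter $2$, the worst-case number of doublings is $\log_2\tau+r\log_2(U\sqrt r)+O(r)$.*

(ii) *If the initial parameter is below $\underline K$ and $\epsilon\ge1/\underline K$, there is a problem on which the algorithm stops at its first iterate, with a response that is not even weakly efficient.*

*Proof* Part (i) follows from Theorems 3.1 and 3.2. For (ii), use the problem constructed in Theorem 3.2. A Pareto optimal solution of $P(K)$ has $\pi=g$. By Lemma 3.2(i), this is at most $1/\underline K$, so the stopping test is passed. By Lemma 3.2(ii), the solution is infeasible for (2). □

**Example 1** Take three node-disjoint directed cycles of length $T$, carrying flows $t_0,t_1,t_2\in[0,1]$. With arc coefficients $0,\pm1$ we can realize the three objectives $Mt$, where

$$
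M=\begin{pmatrix}1&T&T\\-1&1-T&-T\\0&-T&1\end{pmatrix}.
$$

Put $N=2T^2+3T-1$. The weights $\lambda=(T^2+T-1,\ T^2+T,\ T)^\top/N$ lie in $\Omega$ and give $\lambda^\top Mt=-t_0/N$. Thus $g\le1/N$ everywhere.

The direction $\eta=(-N,\ 2,\ 2T+1)^\top$ satisfies $M\eta=\mathbf 1$, so the vertex $(1,0,0)$ is not weakly efficient. With the upper level objective $(t_0-t_1-t_2)/3$, the argument of Lemma 3.2 shows that no $K<N/3$ is exact. Here $\tau=T^2$. For $T=100$, Theorem 3.1 and this example give

$$
6766<\kappa<51962 .
$$

**Example 2** Take $p=23$ and $U=1$ in Lemma 3.5. The matrix has order $29$, and

$$
\chi(M)\ge16(\sqrt{23}-1)^{22}>8\cdot10^{13}.
$$

Lemma 3.2 gives a lower level problem on $[0,1]^{29}$ with $29$ objectives, all with coefficients $0,\pm1$. Every point of the cube has $g<10^{-13}$. Yet for $0<K\le10^{12}$, every Pareto optimal solution of the penalized problem is infeasible for the bilevel problem.

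## 5 Conclusion

For a totally unimodular lower level with two-sided constraints and bounded integer objectives, we have determined the worst-case exact parameter of the duality gap penalty up to a constant factor per objective. The constraint matrix enters through a count of bases, which for networks is a count of spanning forests. The lower bound needs only one upper level objective, and for $U\ge2$ it persists for Benson's penalty. Theorem 3.1 also supplies an explicit parameter with which no doubling is needed.

These are worst-case statements, and a particular problem may admit a much smaller parameter. For box constraints and fixed $U$, Theorem 3.3 identifies the constant factor per objective. Its exact value for general networks remains open.
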